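# Beyond the Worst Layer: How Orthogonalization Errors Add Up in Muon

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon orthogonalizes the momentum of each layer separately, and only approximately. We ask how the resulting errors $\delta_1,\dots,\delta_p$ combine. Existing guarantees depend on the largest error, and change by only a constant factor as it falls from $1/2$ to $0$. We determine the worst-case average gradient norm of the deterministic layer-wise method up to universal constants. The errors enter through a single number, their fourth-power mean $\bar\delta=(\sum_iw_i\delta_i^4)^{1/4}$, whose weights are set by the layers' smoothness constants and step sizes. An inexact layer can degrade every other layer, including those solved exactly. The upper bound extends to stochastic gradients. Both bounds also hold for the classical Newton–Schulz iteration, with no conditioning assumption: beyond a logarithmic depth, $q$ iterations on a matrix of smaller dimension $r$ act as an error of $r(2/3)^q$. This yields a rule for allocating iterations across layers.

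## 1 Introduction

Muon (Jordan et al., 2024) moves each weight matrix along the polar factor of its momentum. This direction solves a Linear Minimization Oracle (LMO) over the spectral-norm ball (Bernstein and Newhouse, 2024; Pethick et al., 2025). Implementations approximate it by a polynomial iteration whose accuracy varies between layers.

Shulgin et al. (2025) modeled this approximation by an additive error $\delta$. Their layer-wise complexity bound, derived without momentum, carries the factor $\max_i(1+\delta_i)^2/(1-\delta_i)^2$, which points to the least accurate layer as the bottleneck. They also suggested spending fewer iterations on some layers, and observed that higher precision widens the region of good hyperparameters. However, that factor is at most $9$ once all errors are below $1/2$. Their momentum bound is similarly insensitive to $\delta$.

This leaves a basic question: *when layers are solved to different precisions, what is the precision of the network as a whole?* For the method with momentum, we show that it is a weighted fourth-power mean of the layer errors.

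### 1.1 Contributions

- **A sharp law for combining errors.** Theorem 1 gives matching upper and lower bounds for arbitrary layer norms. The constants are independent of the dimensions and the number of layers.
- **The benefit of precision.** For momentum parameter $\alpha$, the near-optimal step sizes span a ratio of order $1/(\sqrt\alpha+\bar\delta)$ (Corollary 1).
- **A stochastic guarantee.** Theorem 2 has the same error term, and its noise terms do not involve the errors.
- **The law for Newton–Schulz.** The iteration itself attains the lower bound, without any adversarial choice of errors (Theorem 3). We derive the cheapest allocation of iterations for a given $\bar\delta$ (Corollary 2).

### 1.2 Related work

Riabinin et al. (2025) analyzed layer-wise LMO methods with exact oracles. Kim and Oh (2026) bounded the effect of Newton–Schulz through its spectral error along the trajectory. Closest to our setting, Qian and Richtárik (2026) treated inexact layer-wise methods with momentum. They noted that the spectral error tends to $1$ on nearly singular inputs, and used a weaker condition on the LMO objective instead.

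The momentum bounds of Qian and Richtárik and of Shulgin et al. use one common error level. Both follow the tracking argument of Cutkosky and Mehta (2020) and contain a lag term proportional to $(1+\delta)/\alpha$. In the additive model, we show that the coefficient of $1/\alpha$ has order exactly $\bar\delta$.

Tao et al. (2026) proved tight complexity bounds for exact, optimally tuned Muon, using gradients that cancel in the momentum buffer. Topollai and Choromanska (2026) adapt Newton–Schulz to the measured spectrum of each layer. These works address different questions from how layer errors combine.

Our proofs borrow several ideas. Lemma 1 combines a windowed be-the-leader argument (Kalai and Vempala, 2005), related to the Lyapunov function of Chen et al. (2024), with a discrete analogue of Landau's derivative inequality. Li and Tsuchiya (2026) introduced the spectral potential of Appendix A for Newton–Schulz with a normalization fixed in advance; we handle Frobenius normalization. Lemma 2 uses the extension formula of Azagra et al. (2018). It also raises function values without changing the observed gradients, as in Drori and Shamir (2020).

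## 2 From One Inexact Oracle to Many

**The layer-wise update.** Let $x=(x_1,\dots,x_p)$. Each block lies in a nonzero finite-dimensional inner product space $\mathcal X_i$, with an arbitrary norm $\|\cdot\|_{(i)}$ and dual norm $\|\cdot\|_{(i)\star}$. Fix step sizes $\gamma_i>0$ and $\alpha\in(0,1]$, and put $\beta=1-\alpha$. Starting from $m^0=0$, the method receives a gradient estimate $g^k$ and sets

$$m_i^{k+1}=\beta m_i^k+\alpha g_i^k,\qquad x_i^{k+1}=x_i^k+\gamma_i\hat d_i^k. \tag{1}$$

**Modeling inexactness.** We apply the error model of Shulgin et al. (2025) to each layer.

**Assumption 1 (Inexact LMO).** For all $i,k$, some $d_i^k\in\operatorname{argmin}\{\langle m_i^{k+1},d\rangle:\|d\|_{(i)}\le1\}$ satisfies $\|\hat d_i^k-d_i^k\|_{(i)}\le\delta_i$.

**Measuring performance.** The stationarity of layer $i$ over $K$ iterations is measured by

$$G_i:=\frac{\gamma_i}{K}\sum_{k=0}^{K-1}\mathbb E\|\nabla_if(x^k)\|_{(i)\star}.$$

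Throughout, $c$ and $C$ denote positive universal constants, and $\lesssim$, $\gtrsim$, $\asymp$ hide only such constants.

## 3 Main Theoretical Results

**Assumption 2 (Smoothness).** The function $f$ is differentiable, $f(x^0)-\inf f\le\Delta$, and there are $L_i>0$ such that, for all $x,y$,

$$\sum_i\frac1{L_i}\|\nabla_if(x)-\nabla_if(y)\|_{(i)\star}^2\le\sum_iL_i\|x_i-y_i\|_{(i)}^2.$$

This is $1$-smoothness in the norm $(\sum_iL_i\|x_i\|_{(i)}^2)^{1/2}$. Its descent lemma is the layer-wise smoothness inequality assumed by Shulgin et al. Define

$$S:=\sum_iL_i\gamma_i^2,\qquad w_i:=\frac{L_i\gamma_i^2}{S},\qquad \bar\delta:=\Big(\sum_iw_i\delta_i^4\Big)^{1/4},$$

$$R(\delta):=\frac\Delta K+\sqrt{\frac{S\Delta}{\alpha K}}+\frac S{\sqrt\alpha}+\frac{\delta S}{\alpha}.$$

### 3.1 Deterministic case

Suppose $g^k=\nabla f(x^k)$. Let $\mathcal W$ be the supremum of $\sum_iG_i$ over all objectives and oracle outputs satisfying Assumptions 1 and 2.

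**Theorem 1 (Fourth-Power Law).** *Let $\delta_i\le1/2$ for all $i$, $K\ge\alpha^{-2}$, and $S\le\Delta\le SK^2$. For every choice of layer norms,*

$$\mathcal W\asymp R(\bar\delta).$$

*Moreover, a single instance satisfies $G_i\gtrsim w_iR(\bar\delta)$ for all layers at once.*

For example, take $p$ equally weighted layers, of which one has error $\delta$ and the others are exact. In the worst case, the network behaves as if every layer had error $\delta p^{-1/4}$. With $81$ layers this is $\delta/3$, although the average error is $\delta/81$. By the last claim of the theorem, the exact layers share the damage.

**Corollary 1 (Saturation and Stable Range).** *Under the conditions of Theorem 1:*

1. *$\mathcal W$ is within a constant factor of its value for exact oracles if and only if $\bar\delta\lesssim\sqrt{\alpha(1+\Delta/(SK))}$.*
2. *Write $\gamma_i=\gamma t_i$ with fixed $t_i>0$, and put $L=\sum_iL_it_i^2$ and $\gamma_\circ=\sqrt{\alpha\Delta/(LK)}$. Then*

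$$\frac{\mathcal W}{\gamma}\asymp\sqrt{\frac{L\Delta}{\alpha K}}\left(\frac{\gamma_\circ}\gamma+1+(\sqrt\alpha+\bar\delta)\frac\gamma{\gamma_\circ}\right).$$

The near-optimal step sizes are therefore $\gamma_\circ\lesssim\gamma\lesssim\gamma_\circ/(\sqrt\alpha+\bar\delta)$. Precision changes the best attainable value only by a constant. Its main effect is to move the upper end of this interval, until $\bar\delta$ falls to $\sqrt\alpha$. This agrees qualitatively with the wider stable regions and diminishing returns reported by Shulgin et al.

### 3.2 Stochastic case

**Assumption 3 (Noise).** Given the past, $g^k$ has mean $\nabla f(x^k)$, and $\|g_i^k-\nabla_if(x^k)\|_2^2$ has mean at most $\sigma_i^2$.

Choose $\rho_i$ with $\|\cdot\|_{(i)\star}\le\rho_i\|\cdot\|_2$, and put $\varsigma_i=\gamma_i\rho_i\sigma_i$ and $\Sigma=\sum_i\varsigma_i$. Our main lemma involves the progress of the exact directions and the drift of the gradient:

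$$P_i:=-\frac{\gamma_i}K\sum_{k=0}^{K-1}\mathbb E\langle\nabla_if(x^k),d_i^k\rangle,\qquad \lambda_i:=\frac{\gamma_i}K\sum_{k=0}^{K-2}\mathbb E\|\nabla_if(x^{k+1})-\nabla_if(x^k)\|_{(i)\star}.$$

**Lemma 1.** *Let Assumptions 1–3 hold and $K\ge1/\alpha$. For every layer, every $\tau\in[0,1]$ and every integer $T\ge1$,*

$$\tau G_i\le P_i+\frac{288\,\tau^2\lambda_i}{\alpha}+6\Big(T\lambda_i+\frac{\varsigma_i}{\sqrt T}+\varsigma_i\sqrt\alpha\Big).$$

**Commentary on the proof.** The usual tracking argument corresponds to $\tau=1$. The LMO error costs only $\delta_iG_i$, so $\tau=\delta_i$ suffices to absorb it, at a price of order $\delta_i^2\lambda_i/\alpha$. Smoothness controls $\sum_i\lambda_i^2/w_i$, and Cauchy–Schwarz then produces the fourth power.

**Theorem 2.** *Let Assumptions 1–3 hold with $\delta_i\le1$ and $K\ge1/\alpha$. Then*

$$\sum_i(1-\delta_i)G_i\lesssim R(\bar\delta)+\Sigma\sqrt\alpha+\frac{\Sigma^{1/3}S^{2/3}}{\sqrt\alpha}.$$

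By the AM–GM inequality, the right side is at most a constant times the usual expression $\Delta/K+\Sigma\sqrt\alpha+S/\alpha$. For long runs with little noise and $\bar\delta\le\sqrt\alpha$, it is smaller by a factor of order $\alpha^{-1/2}$. A layer with $\delta_i$ near $1$ loses its own guarantee, but affects the guarantees of the others only through $\bar\delta$.

### 3.3 Extensions and generalizations

**The Newton–Schulz oracle.** Let layer $i$ be a matrix space with smaller dimension $r_i\ge2$ and the spectral norm. Let $\phi_q$ be the $q$-fold composition of $x\mapsto(3x-x^3)/2$. On input $M=U\operatorname{diag}(s_l)V^\top\ne0$, the iteration of depth $q$ returns

$$\hat d=-U\operatorname{diag}\big(\phi_q(s_l/\|M\|_F)\big)V^\top. \tag{2}$$

On input $0$ it returns $0$. In the spectral norm, its error over all inputs is not bounded by any $\delta<1$. Appendix A shows that it is nevertheless uniformly accurate for a nearby norm.

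**Theorem 3 (Newton–Schulz).** *Suppose layer $i$ uses (2) with depth $q_i$, and*

$$\delta_i:=r_i(2/3)^{q_i}\le1/16.$$

*Then Theorems 1 and 2 hold with these $\delta_i$ and with (2) in place of Assumption 1. The supremum defining $\mathcal W$ is now over objectives only.*

**Corollary 2 (Optimal Allocation).** *Suppose one iteration in layer $i$ costs $\kappa_i>0$, and fix $0<\varepsilon<1/16$. Among real depths with all $\delta_i\le1/16$ and $\bar\delta\le\varepsilon$, the cost $\sum_i\kappa_iq_i$ is minimized by*

$$q_i=\log_{3/2}\frac{r_i}{\delta_i},\qquad \delta_i=\min\Big\{\frac1{16},\ \mu\Big(\frac{\kappa_i}{w_i}\Big)^{1/4}\Big\},$$

*where $\mu$ makes $\bar\delta=\varepsilon$. Rounding up adds at most one iteration per layer.*

Away from the cap, a layer receives one more iteration when $r_i$ grows by a factor of $3/2$, or when $w_i/\kappa_i$ grows by a factor of $(3/2)^4\approx5$.

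**The role of coupling between layers.** Earlier layer-wise analyses often assume

$$\|\nabla_if(x)-\nabla_if(y)\|_{(i)\star}\le L_i\|x_i-y_i\|_{(i)}\quad\text{for all }i,x,y, \tag{3}$$

or its $(L^0,L^1)$ version. This forces $\nabla_if$ to depend on $x_i$ alone, and the law changes.

**Corollary 3 (Separable Objectives).** *Under the conditions of Theorem 1, restricting to objectives that satisfy (3) gives $\mathcal W\asymp R(\sum_iw_i\delta_i)$.*

The gap between the arithmetic mean and the fourth-power mean is thus caused by interaction between layers.

## 4 Conclusion

With momentum, the LMO errors of a network combine as a weighted fourth-power mean. This number determines when further precision stops helping, how wide the range of good step sizes is, and where Newton–Schulz iterations should be spent.

These are worst-case results, and we have not tested them experimentally. We do not claim that the noise terms of Theorem 2 are sharp. Theorem 3 concerns the classical cubic iteration at depth at least $\log_{3/2}(16r_i)$, so it does not cover the common five-step quintic.

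## References

- D. Azagra, E. Le Gruyer, C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.*, 2018.
- J. Bernstein, L. Newhouse. Old optimizer, new norm: An anthology. arXiv:2409.20325, 2024.
- L. Chen, B. Liu, K. Liang, Q. Liu. Lion secretly solves constrained optimization: As Lyapunov predicts. *ICLR*, 2024.
- A. Cutkosky, H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.
- Y. Drori, O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.
- K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.
- A. Kalai, S. Vempala. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*, 2005.
- G. Y. Kim, M. Oh. Convergence of Muon with Newton–Schulz. *ICLR*, 2026.
- M. Li, T. Tsuchiya. Muon with finite Newton–Schulz: The smoothing benefit in nonsmooth nonconvex optimization. arXiv:2608.26288, 2026.
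- T. Pethick et al. Training deep learning models with norm-constrained LMOs. *ICML*, 2025.
- X. Qian, P. Richtárik. Convergence analysis of Muon-type methods with inexact LMO in the degenerate case. arXiv:2606.21581, 2026.
- A. Riabinin, E. Shulgin, K. Gruntkowska, P. Richtárik. Gluon: Making Muon & Scion great again! arXiv:2505.13416, 2025.
- E. Shulgin, S. Alrashed, F. Orabona, P. Richtárik. Beyond the ideal: Analyzing the inexact Muon update. arXiv:2510.19933, 2025.
- H. Tao, D. Yu, D. Zou, L. Zhang. When and why Muon wins: A complexity-theoretic separation from SGD. arXiv:2611.41906, 2026.
- K. Topollai, A. Choromanska. Cost-free spectral estimation for adaptive Newton–Schulz in matrix optimizers. arXiv:2609.33047, 2026.

## A Justification of the Error Model for Newton–Schulz

**Proposition 1.** *Let $\phi:[0,1]\to[0,1]$ be continuous and nondecreasing with $\phi(0)=0$, and put $\theta=\int_0^1(1-\phi)$. On matrices of smaller dimension $r$, there is a norm with*

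$$\|\cdot\|'\le\|\cdot\|_{\rm sp}\le(1+r\theta)\|\cdot\|'$$

*for which (2), with $\phi$ in place of $\phi_q$, has LMO error at most $r\theta$ on every input.*

*Proof.* Let $\Phi(x)=\int_0^x\phi$ and $\Phi^*(z)=\max_{0\le x\le1}(xz-\Phi(x))$. For $x,z\in[0,1]$,

$$0\le\Phi^*(z)\le\theta,\qquad xz-\Phi^*(z)\le\Phi(x).$$

Since $\Phi$ is convex, the last inequality is an equality at $z=\phi(x)$.

For $\|Z\|_{\rm sp}\le1$ with singular values $s_l(Z)$, put $b(Z)=\sum_{l=1}^r(\theta-\Phi^*(s_l(Z)))\in[0,r\theta]$. Consider the closed convex hull of

$$\{Z+H:\ \|Z\|_{\rm sp}\le1,\ \|H\|_F\le b(Z)\}.$$

It is symmetric and lies between the spectral unit ball and $1+r\theta$ times that ball. Take it as the unit ball of $\|\cdot\|'$.

For $M=0$, every point of the ball is an exact solution. Otherwise, scale so that $\|M\|_F=1$. For $Z,H$ as above, von Neumann's trace inequality gives

$$\langle M,Z+H\rangle\le\sum_l\big(s_l(M)s_l(Z)+\theta-\Phi^*(s_l(Z))\big)\le\sum_l\big(\theta+\Phi(s_l(M))\big).$$

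Equality holds for $Z=-\hat d$ and $H=b(Z)M$. Hence $\hat d-b(Z)M$ is an exact LMO solution. Its distance from $\hat d$ is at most $b(Z)\|M\|_{\rm sp}\le r\theta$. ∎

We also need two bounds on $\phi_q$. With $\Lambda=(3/2)^q$ and $x\in[0,1]$,

$$x\le\phi_q(x)\le\Lambda x,\qquad 1-\phi_q(x)\le\frac1{1+\Lambda^2x^2}. \tag{4}$$

The first holds because $\phi_1$ is an increasing bijection of $[0,1]$ with $x\le\phi_1(x)\le3x/2$. For the second, let $h(x)=x^2/(1-x^2)$ on $(0,1)$. Direct expansion gives

$$\frac{h(\phi_1(x))}{h(x)}=\frac{(3-x^2)^2}{(1-x^2)(4-x^2)}\ge\frac94.$$

Thus $h(\phi_q(x))\ge\Lambda^2x^2$, and $1-\phi_q\le1-\phi_q^2=1/(1+h(\phi_q))$ proves the claim. Integrating (4) gives $\theta\le2/\Lambda$.

## B Proofs

Replace $x_i$ by $x_i/\gamma_i$ and $f$ by $f/S$. This multiplies each momentum block by a positive constant, which affects neither the LMO nor (2). We may therefore assume

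$$\gamma_i=1,\qquad S=1,\qquad L_i=w_i.$$

### B.1 Proof of Lemma 1

Drop the layer index. Write $h^k$ for the true gradient block. Let $b_l=\mathbb E\|h^{l+1}-h^l\|_\star$ for $0\le l\le K-2$, and $b_l=0$ otherwise. Put

$$M=\frac1K\sum_{k=1}^K\mathbb E\|m^k\|_\star,\qquad \eta=T\lambda+\frac{\varsigma}{\sqrt T}+\varsigma\sqrt\alpha.$$

**1. Window averages.** For a window $\{j,\dots,j+n-1\}\subseteq\{0,\dots,K-1\}$, the recursion gives

$$\bar g:=\frac{m^{j+n}-\beta^nm^j}{1-\beta^n}=\sum_{l=j}^{j+n-1}\omega_lg^l,\qquad \omega_l=\frac{\alpha\beta^{j+n-1-l}}{1-\beta^n}.$$

The weights sum to one. Since $\beta^n\le1/(1+\alpha n)$, we have $1/(1-\beta^n)\le1+1/(\alpha n)$. Hence $\sum_l\omega_l^2\le\max_l\omega_l\le\alpha+1/n$. The noise terms are orthogonal in $L^2$, so for every $k$ in the window,

$$\mathbb E\|\bar g-h^k\|_\star\le\sum_{l=k-n+1}^{k+n-2}b_l+\varsigma\sqrt{\alpha+1/n}. \tag{5}$$

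Averaged over $k=0,\dots,K-1$, the sum on the right is at most $2(n-1)\lambda$.

**2. Progress controls the momentum.** Use the window ending at $k$ of length $\min\{T,k+1\}$, and set $m^j=0$ for $j\le0$. Since $d^k$ is an exact LMO solution,

$$-\langle\bar g,d^k\rangle\ge\frac{\|m^{k+1}\|_\star-\beta^T\|m^{k+1-T}\|_\star}{1-\beta^T}.$$

For $k+1<T$, this uses $m^0=0$ and $1-\beta^{k+1}\le1-\beta^T$. The expected right side has average at least $M$. Applying (5) and $\frac1K\sum_{k<K}(k+1)^{-1/2}\le2\sqrt\alpha$ gives

$$M\le P+2T\lambda+\frac\varsigma{\sqrt T}+3\varsigma\sqrt\alpha\le P+3\eta. \tag{6}$$

This proves the case $\tau=0$.

**3. The case $0<\tau\le1/12$.** Let $t=6\tau\le1/2$ and $n=\lceil t/\alpha\rceil\le\lceil K/2\rceil$. Assign to $k$ the window of length $n$ starting at $k$ if $k\le K-n$, and the one ending at $k$ otherwise. Then

$$\|\bar g\|_\star\le\frac3{2t}\big(\|m^j\|_\star+\|m^{j+n}\|_\star\big).$$

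Each momentum vector occurs at most four times as $k$ varies. By (5) and $\sqrt{1+1/t}\le1/t$,

$$G\le\frac{6M}t+\frac{2t\lambda}\alpha+\frac{\varsigma\sqrt\alpha}t.$$

Multiplying by $\tau$ and using (6) yields $\tau G\le P+12\tau^2\lambda/\alpha+4\eta$.

**4. The case $\tau>1/12$.** Use the window $\{0,\dots,k\}$. Now $\bar g$ is a positive multiple of $m^{k+1}$, so

$$-\langle h^k,d^k\rangle\ge\|h^k\|_\star-2\|\bar g-h^k\|_\star.$$

The indices up to $l$ have total weight at most $\beta^{k-l}$. Therefore

$$\mathbb E\|\bar g-h^k\|_\star\le\sum_{l<k}\beta^{k-l}b_l+\varsigma\sqrt{\alpha+1/(k+1)}.$$

Averaging gives $G\le P+2\lambda/\alpha+6\varsigma\sqrt\alpha$. The claim follows from $\tau\le1$ and $2\le288\tau^2$. ∎

### B.2 Proof of Theorem 2

**1. Descent.** We have $\|\hat d_i^k\|_{(i)}\le2$. The descent lemma and Assumption 1 give

$$f(x^{k+1})\le f(x^k)+\sum_i\Big(\langle\nabla_if(x^k),d_i^k\rangle+\delta_i\|\nabla_if(x^k)\|_{(i)\star}\Big)+2.$$

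Summing over $k$ and taking expectations,

$$\sum_i(P_i-\delta_iG_i)\le\Delta/K+2. \tag{7}$$

**2. Drift.** Assumption 2 and Jensen's inequality give $\sum_i\lambda_i^2/w_i\le4$. By Cauchy–Schwarz,

$$\sum_i\lambda_i\le2,\qquad \sum_i\delta_i^2\lambda_i\le2\bar\delta^2. \tag{8}$$

**3. Combining the bounds.** Fix $t\in(0,1]$. Apply Lemma 1 with $\tau_i=\delta_i+(1-\delta_i)t$ and $T=\lfloor\Sigma^{2/3}\rfloor+1$. Sum over layers, using (7), (8) and $\tau_i^2\le2\delta_i^2+2t^2$:

$$t\sum_i(1-\delta_i)G_i\lesssim\mathcal E+\frac{t^2}\alpha,\qquad \mathcal E:=1+\frac\Delta K+\frac{\bar\delta^2}\alpha+\Sigma^{2/3}+\Sigma\sqrt\alpha.$$

Taking $t=\min\{1,\sqrt{\alpha\mathcal E}\}$ gives $\sum_i(1-\delta_i)G_i\lesssim\mathcal E+\sqrt{\mathcal E/\alpha}$.

Split the square root term by term. Each term without $\Sigma$ is at most $R(\bar\delta)$. With $a=\Sigma\sqrt\alpha$ and $b=\Sigma^{1/3}/\sqrt\alpha$, the remaining terms are $a$, $\sqrt{ab}$, $b$ and $a^{1/4}b^{3/4}$. Each is at most $a+b$. ∎

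### B.3 Proof of Theorem 1

The upper bound is Theorem 2 with $\Sigma=0$. For the lower bound, we prescribe a trajectory and then build an objective that produces it. The inexact layers first raise the objective. All layers then spend this increase on large oscillating gradients.

#### B.3.1 Reduced coordinates

Let $Y:[0,1]\to\mathbb R^2$ traverse the triangle

$$(0,0)\to(1,0)\to(1,1)\to(0,0).$$

Each edge takes time $1/3$ and is parametrized by $s\mapsto3s^2-2s^3$, $s\in[0,1]$. Thus $Y'$ is Lipschitz and vanishes at the vertices.

We use only the following properties of the oracles. For each layer there is a space $Z_i\in\{\mathbb R,\mathbb R^2\}$, with first basis vector $e$, a linear map $\pi_i:\mathcal X_i\to Z_i$, and a function $V_i:[0,1]\to Z_i$. Let $Y_i$ be $Y$ if $Z_i=\mathbb R^2$, and its first coordinate otherwise.

- **(P1)** $|\pi_ix|_\infty\le\|x\|_{(i)}$ and $\|\pi_i^\top u\|_{(i)\star}=|u|_1$.
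- **(P2)** For $0<t<1$, on a positive multiple of $-\pi_i^\top Y_i(t)$ the oracle can return $\hat d$ with $\pi_i\hat d=V_i(t)$. On a positive multiple of $-\pi_i^\top e$, it can return $\hat d$ with $\pi_i\hat d=V_i(1)=e$.
- **(P3)** Each coordinate of $V_i$ lies in $[0,1]$ and has total variation at most $2$. The first coordinate is at least $1/2$, and
$$-\int_0^1\langle V_i,Y_i'\rangle\,dt\ge\delta_i/8.$$

Under Assumption 1, choose $\xi_i,\zeta_i$ with $\|\xi_i\|_{(i)\star}=\|\zeta_i\|_{(i)}=\langle\xi_i,\zeta_i\rangle=1$. Set $Z_i=\mathbb R$ and $\pi_ix=\langle\xi_i,x\rangle$. Let $V_i=1-\delta_i$ on $[0,1/2]$ and $V_i=1$ afterwards. The vector $\zeta_i$ is an exact LMO solution for the inputs in (P2), so $V_i(t)\zeta_i$ is an admissible output. The left side of the last inequality in (P3) equals $\delta_i$, and all three properties hold.

Equip $\prod_iZ_i$ with the Euclidean norm $|z|_w^2=\sum_iw_i|z_i|_2^2$. Its dual is $|u|_*^2=\sum_i|u_i|_2^2/w_i$. Write $\pi x=(\pi_ix_i)_i$.

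#### B.3.2 Realizing a trajectory

**Lemma 2.** *Let $u^k,v^k\in\prod_iZ_i$ for $0\le k<K$, and put $z^n=\sum_{k<n}v^k$. Suppose each $v_i^k$ has coordinates in $[0,1]$ and first coordinate at least $1/2$. Suppose that, for some $A\ge1$ and all indices in range,*

$$|u^{k+1}-u^k|_*\le A,\qquad \sum_{k<n}\langle u^k,v^k\rangle-|u^n|_*^2\ge-A(\Delta+n). \tag{9}$$

*Then some $f$ satisfies Assumption 2 with $x^0=0$, and $\nabla_if(x)=\pi_i^\top u_i^k/(336A)$ whenever $\pi x=z^k$.*

*Proof.* Set $f_n=\sum_{k<n}\langle u^k,v^k\rangle+An$. Since $|z^k-z^j|_w\ge|k-j|/2$ and $|v^k|_w\le\sqrt2$,

$$|u^k-u^j|_*\le2A|z^k-z^j|_w,\qquad |f_k-f_j-\langle u^j,z^k-z^j\rangle|\le12A|z^k-z^j|_w^2.$$

Let $H=56A$ and

$$F_k^\pm(z)=f_k+\langle u^k,z-z^k\rangle\pm\tfrac H2|z-z^k|_w^2.$$

With $s=|z-z^k|_w+|z-z^j|_w$, the preceding estimates give $F_k^+(z)-F_j^-(z)\ge(H/4-14A)s^2=0$.

Let $\hat\varphi$ be the convex envelope of $\varphi=\min_kF_k^++\frac H2|\cdot|_w^2$, and put $F=\hat\varphi-\frac H2|\cdot|_w^2$. Each $F_j^-+\frac H2|\cdot|_w^2$ is an affine minorant of $\varphi$. Hence $F_j^-\le F\le F_j^+$, so $F(z^j)=f_j$ and $\nabla F(z^j)=u^j$.

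By (9), $F_k^+\ge f_k-|u^k|_*^2\ge-A\Delta$. Thus $-A\Delta+\frac H2|\cdot|_w^2$ is a convex minorant of $\varphi$, and $F(0)-\inf F\le A\Delta$.

The function $\varphi-H|\cdot|_w^2$ is a minimum of affine functions, so

$$\varphi(z+h)+\varphi(z-h)\le2\varphi(z)+2H|h|_w^2.$$

This inequality passes to $\hat\varphi$ by shifting every point of a convex combination by $\pm h$. A convex function satisfying it has a $2H$-Lipschitz gradient, so $\nabla F$ is $3H$-Lipschitz. By (P1), composing with $\pi$ at most doubles the smoothness constant. Take $f=F\circ\pi/(6H)$. ∎

#### B.3.3 Momentum loops

A *loop* in layer $i$, with amplitude $a\ge0$ and integer length $1\le N\le1/\alpha$, consists of

$$\tilde y^j=aN^2Y_i(j/N),\qquad \tilde u^j=\beta\tilde y^j-\tilde y^{j+1},\qquad v^j=V_i((j+1)/N),$$

for $0\le j<N$, with $\tilde y^N=0$. A loop of length one has $\tilde u=0$ and $v=e$; call it an *idle step*. The *work* of a set of steps is the sum of their inner products $\langle\tilde u^j,v^j\rangle$.

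**Lemma 3.** *There is a universal $C_0\ge1$ with the following properties.*

1. *Along any concatenation of loops with amplitudes at most $a$, we have $|\tilde u^{k+1}-\tilde u^k|_1\le C_0a$ and $|\tilde u^k|_1\le C_0a/\alpha$.*
2. *A complete loop has work at least $aN\big(\delta_iN/8-C_0(1+\alpha N^2)\big)$. Any initial part of it has work at least $-C_0a/\alpha^2$.*
3. *If $N\ge2$, then $\sum_j|\tilde u^j|_1\ge aN^2$.*

*Proof.* Write

$$\tilde u^j=-(\tilde y^{j+1}-\tilde y^j)-\alpha\tilde y^j. \tag{10}$$

The curve $t\mapsto aN^2Y_i(t/N)$ and its first two derivatives are $O(aN^2)$, $O(aN)$ and $O(a)$, respectively. Its value and first derivative vanish at both ends. A concatenation therefore has an $O(a)$-Lipschitz derivative. Together with $\alpha N\le1$, this proves the first claim. The bound for an initial part follows after enlarging $C_0$.

For a complete loop, the first term of (10) contributes the work

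$$-aN^2\sum_j\int_{j/N}^{(j+1)/N}\big\langle Y_i'(t),V_i(\tfrac{j+1}N)\big\rangle\,dt\ge aN^2\Big(\frac{\delta_i}8-\frac CN\Big).$$

Here we used (P3), including the bounded variation of $V_i$. The second term contributes at least $-2\alpha aN^3$. This proves the second claim.

By (10), the first coordinate of $-\tilde u^j$ is at least that of $\tilde y^{j+1}-\tilde y^j$. Sum over $j<\lfloor N/2\rfloor$. The first coordinate of $Y$ equals $1$ on $[1/3,2/3]$, which gives the third claim. ∎

#### B.3.4 The hard instance

Recall that $1\le\Delta\le K^2$ and $K\ge\alpha^{-2}$. Put

$$\epsilon=1+\frac\Delta K,\qquad Q=\sqrt{\frac\epsilon\alpha+\frac{\bar\delta^2}{\alpha^2}},\qquad c_0=\frac1{32C_0}.$$

Then $R(\bar\delta)\le\epsilon+3Q$. It suffices to give one instance with $G_i\gtrsim w_i\epsilon$ for all $i$ and one with $G_i\gtrsim w_iQ$ for all $i$, and to take the better of the two.

**1. A constant gradient.** Take $u_i^k=-\epsilon w_ie$ and $v_i^k=e$. Since $\epsilon n\le\Delta+n$ and $\epsilon^2\le4\Delta$, condition (9) holds with $A=5$. By (P2), method (1) can follow this trajectory on the objective from Lemma 2. Hence $G_i\gtrsim w_i\epsilon$.

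If $\epsilon\ge1/\alpha$ or $Q\le32/c_0$, then $Q\lesssim\epsilon$ and we are done. We may therefore assume $32/c_0<Q\le\sqrt2/\alpha$. In particular $\alpha\le1/16$, and $J=\lfloor K/3\rfloor$ satisfies $J\ge K/4\ge1/\alpha$.

**2. The schedule.** Define

$$a_i=\frac{w_i\delta_i^2}{\bar\delta^2},\qquad N_i=\Big\lfloor\frac{c_0\delta_i}\alpha\Big\rfloor+1,\qquad N=\lfloor c_0Q\rfloor\ge32,$$

with $a_i=0$ if $\bar\delta=0$. All these lengths are at most $1/\alpha$, and

$$\sum_i\frac{a_i^2}{w_i}\le1,\qquad \sum_ia_i\le1,\qquad \sum_ia_i\delta_i^2=\bar\delta^2. \tag{11}$$

Layer $i$ runs three phases of $J$ steps each:

- Phase I consists of idle steps.
- Phase II contains $\lfloor J/N_i\rfloor$ loops of amplitude $a_i$ and length $N_i$.
- Phase III contains $\lfloor J/N\rfloor$ loops of amplitude $w_i$ and length $N$.

All leftover steps are idle. In Phases II and III, the listed loops fill at least $J/2$ steps.

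To avoid zero momentum, set $y_i^k=w_ie$ whenever $k\ge1$ and $\tilde y_i^k=0$. This happens exactly at the ends of loops, because $a_i=0$ implies $N_i=1$. Otherwise set $y_i^k=\tilde y_i^k$. Define $u^k=\beta y^k-y^{k+1}$, so that

$$|u_i^k-\tilde u_i^k|_1\le2w_i. \tag{12}$$

**3. Checking (9).** Lemma 3, (11) and (12) give

$$|u^{k+1}-u^k|_*\le C,\qquad |u^k|_*^2\le C/\alpha^2\le CK.$$

During Phase I we have $|u^k|_*\le2$. Since $\Delta\ge1$, the second condition of (9) holds for $n<J$ with a universal $A$.

For $n\ge J\ge K/4$, it suffices to show that the accumulated work is at least $-C(\Delta+K)$. Indeed, by (12), replacing $\tilde u$ by $u$ changes the work by at most $2K$.

The choice of $N_i$ and $c_0$ gives

$$\frac{\delta_iN_i}8-C_0(1+\alpha N_i^2)\ge\frac{c_0\delta_i^2}{16\alpha}-3C_0.$$

By Lemma 3 and (11), every initial part of Phase II has total work at least $-3C_0J-C_0/\alpha^2\ge-CK$. The whole phase has work at least

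$$\frac{c_0J\bar\delta^2}{32\alpha}-3C_0J. \tag{13}$$

Since $\alpha N^2\le c_0^2(\epsilon+\bar\delta^2/\alpha)$, every initial part of Phase III has work at least

$$-C_0J(1+\alpha N^2)-\frac{C_0}{\alpha^2}\ge-\frac{c_0J\bar\delta^2}{32\alpha}-C(\Delta+K).$$

The first term on the right is cancelled by (13). Thus (9) holds with a universal $A$.

**4. Running the method.** Take $f$ from Lemma 2. By (P2) and induction on $k$, method (1) has an admissible run with

$$\pi x^k=z^k,\qquad m_i^k=-\frac{\alpha\,\pi_i^\top y_i^k}{336A}.$$

Counting only Phase III, and using (P1), Lemma 3 and (12),

$$336A\,G_i\ge\frac{\lfloor J/N\rfloor w_iN^2}K-2w_i\ge w_i\Big(\frac N8-2\Big)\ge\frac{w_iN}{16}\gtrsim w_iQ.$$

This completes the proof of Theorem 1. ∎

### B.4 Proof of Corollary 1

Return to the original units and let $s=\alpha\Delta/(SK)$. Then

$$R(\bar\delta)=\frac S\alpha\big(s+\sqrt s+\sqrt\alpha+\bar\delta\big).$$

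Since $\bar\delta\le1$, we have $R(\bar\delta)\lesssim R(0)$ exactly when $\bar\delta\lesssim\sqrt s+\sqrt\alpha$. This is the first claim. The second follows by substituting $S=L\gamma^2$. ∎

## C Extensions

### C.1 Proof of Theorem 3

**Upper bound.** Give each layer the norm from Proposition 1. By (4), Assumption 1 holds in these norms with errors $2\delta_i\le1/8$. Each primal and dual norm changes by a factor of at most $2$. Assumption 2 therefore holds with constants $4L_i$, which leaves the weights unchanged, and each $\rho_i$ at most doubles. Theorem 2 in the new norms gives the claim.

**Lower bound.** By Section B.3, it suffices to verify (P1)–(P3). Fix a layer and put $n=r-1$ and $\Lambda=(3/2)^q\ge16n$. Define

$$\pi X=\Big(X_{11},\ \frac1n\sum_{l=2}^rX_{ll}\Big),\qquad\text{so that}\qquad \pi^\top y=\operatorname{diag}\Big(y_1,\frac{y_2}n,\dots,\frac{y_2}n\Big).$$

Property (P1) follows. For nonzero $y\ge0$, the output of (2) on a positive multiple of $-\pi^\top y$ satisfies $\pi\hat d=\psi(y)$, where

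$$\psi(y)=\Big(\phi_q\Big(\frac{y_1}\nu\Big),\ \phi_q\Big(\frac{y_2}{n\nu}\Big)\Big),\qquad \nu=\sqrt{y_1^2+y_2^2/n}.$$

Set $V(t)=\psi(Y(t))$ on $(0,1)$ and $V(0)=V(1)=\psi(e)=e$. This gives (P2).

On the triangle, $y_1/\nu\ge1/\sqrt2$, so the first coordinate of $V$ is at least $1/2$. Each coordinate is constant on the first edge, monotone on the second, and constant on the third until its jump at $t=1$. Its variation is therefore at most $2$.

Integrating along the three edges gives

$$-\int_0^1\langle V,Y'\rangle\,dt=\int_0^1\big(1-\psi_2(1,s)\big)\,ds-\big(1-\psi_1(1,1)\big)-\big(1-\psi_2(1,1)\big).$$

By (4), $\psi_2(1,s)\le\min\{1,\Lambda s/n\}$, so the integral on the right is at least $n/(2\Lambda)$. At $y=(1,1)$ we have $\nu^2\le2$, so (4) bounds each subtracted term by $2n^2/\Lambda^2$. The total is at least

$$\frac n{2\Lambda}-\frac{4n^2}{\Lambda^2}\ge\frac n{4\Lambda}\ge\frac r{8\Lambda}=\frac\delta8.$$

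This proves (P3). ∎

### C.2 Proof of Corollary 2

Up to a positive factor and an additive constant, the cost is $-\sum_i\kappa_i\ln\delta_i$. A suitable $\mu$ exists by continuity. The stated $\delta_i$ minimizes

$$-\kappa_i\ln\delta+\frac{w_i\delta^4}{4\mu^4}$$

over $0<\delta\le1/16$. Sum over $i$. The second terms add up to $\varepsilon^4/(4\mu^4)$ for the stated choice, and to at most this for any feasible choice. Hence no feasible choice has smaller cost. ∎

### C.3 Proof of Corollary 3

Condition (3) gives $f(x)=\sum_if_i(x_i)$, where each $f_i$ is $L_i$-smooth and the initial gaps satisfy $\sum_i\Delta_i\le\Delta$. Apply Theorem 2 to each layer separately and sum. The upper bound follows from $\sum_i\sqrt{w_i\Delta_i}\le\sqrt\Delta$.

For the lower bound, add the one-layer instances of Theorem 1 with gaps $w_i\Delta$. Their sum satisfies (3), and hence Assumption 2. It gives

$$\sum_iG_i\gtrsim\sum_iw_iR(\delta_i)=R\Big(\sum_iw_i\delta_i\Big).\qquad∎$$
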